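# Instantaneous Specific and Shared Causal Relations with Gaussian-Mixture Noise Are Identifiable Exactly Above $q/2$ Samples per Individual

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal relations may differ across latent groups of individuals, even in direction, while each individual supplies few samples. For $q$ groups, Huang et al. showed that their specific and shared causal model (SSCM) is identifiable from $2q$ samples per individual if causal strengths do not vary within groups. In this paper, we determine how far this number can be lowered. We consider i.i.d. samples, instantaneous acyclic relations, and independent noise terms that are finite mixtures of at least two nondegenerate Gaussians. For every $q$ and any number $m\ge2$ of variables, the specific and shared causal relations are identifiable from $l$ samples per individual if and only if $l>q/2$. Sufficiency allows Gaussian variation of causal strengths within groups, and holds even when the groups themselves are not identifiable. For $l\le q/2$, we construct two populations with the same data distribution: almost everyone has $x_1\to x_2$ in one, and almost everyone has $x_2\to x_1$ in the other.

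## 1 Introduction

A single linear acyclic causal model with independent non-Gaussian noise is determined by its observational distribution [1]. In healthcare and neuroscience, however, data often come from many individuals whose causal models differ. Recruiting more individuals reveals the distribution of an individual's record, but does not make the record longer. It is therefore important to know how long the record must be.

The SSCM of Huang et al. [2] addresses this setting. It divides the population into $q$ groups, each with its own noise distribution and its own distribution of causal strengths. A distinctive feature is that an edge may point in opposite directions in different groups. Their identifiability theorem requires $l>2q-1$ samples per individual and no variation of causal strengths within groups. Its proof first recovers the groups, and then the causal relations in each group.

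The first step of that proof is well understood. Any mixture of $q$ distributions is identifiable from $2q-1$ grouped samples [3], and binomial mixtures need this many [4]. If every $k$ components are linearly independent, $(2q-1)/(k-1)$ samples suffice [5]; see also [6]. These results give no worst-case gain beyond $2q-1$ for the SSCM, where three groups can already be linearly dependent. Among later causal models, Chen et al. [7] obtain identifiability as the number of samples per individual tends to infinity. Thompson et al. [8] treat Gaussian random effects on one acyclic graph, which excludes reversed edges. To our knowledge, the number of samples needed for the causal relations of the SSCM has not been determined.

We bypass the recovery of the groups. For instantaneous acyclic relations with independent, nondegenerate Gaussian-mixture noise, we establish the following: (1) With $\lfloor q/2\rfloor+1$ samples per individual, the causal relations are identifiable, with or without variation within groups. (2) With one sample fewer, even the majority direction of a single edge is not identifiable. (3) Nondegeneracy matters: if a noise component may have zero variance, at least $q$ samples are needed.

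## 2 Specific and Shared Causal Models

We use the i.i.d. form of the model in [2], with $m\ge 2$ variables. An individual belongs to group $k$ with probability $\pi_k$, draws a causal matrix $B$ once, and produces $\mathbf X=(X(1),\dots,X(l))$ by
$$X(t)=BX(t)+E(t).$$
Given the group $k$, we assume the following.

1. The entries $b_{ij}\sim\mathcal N(\mu_{k,ij},\sigma_{k,ij}^2)$ are independent, with $\sigma_{k,ij}\ge0$.
2. The graph with an edge $j\to i$ whenever $(\mu_{k,ij},\sigma_{k,ij})\neq(0,0)$ is acyclic.
3. The noise terms $e_i(t)$ are independent of each other and of $B$. The law of $e_i(t)$ depends only on $k$ and $i$. It is a finite mixture of at least two distinct Gaussians, with positive weights and positive variances.

The number of noise components is unknown and unrestricted. Write $M_k=(\mu_{k,ij})$ and $\sigma_k=(\sigma_{k,ij})$, and call $(M_k,\sigma_k)$ the *mechanism* of group $k$. Two groups may share a mechanism and differ in their noise. Let $\Theta$ be the mechanism of a random individual.

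We say that *the causal relations are identifiable from $l$ samples* if any two such models with at most $q$ groups and the same law of $\mathbf X$ have the same joint law of $(\Theta,B,\mathbf X)$. This joint law gives the general trend $P(B)$, the specific causal knowledge $P(B\mid\mathbf X)$, and the clustering by mechanism $P(\Theta\mid\mathbf X)$.

## 3 Identifiability of Causal Relations

Theorem 1 gives the exact threshold.

**Theorem 1.** *Let $m\ge2$ and $q,l\ge1$, and consider models with at most $q$ groups that satisfy conditions 1–3.*

*(a) If $l>q/2$, the causal relations are identifiable from $l$ samples.*

*(b) If $l\le q/2$, then for every $\varepsilon>0$ there are two models with all $\sigma_{k,ij}=0$ and the same law of $\mathbf X$, such that the edge $x_1\to x_2$ has probability above $1-\varepsilon$ in the first and $x_2\to x_1$ has probability above $1-\varepsilon$ in the second.*

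Part (a) cannot be proved by first recovering the groups. If the groups differ only in the weight of one noise component, the data reveal just $l$ moments of that weight, and $2q-1$ are needed [4]. When the mechanisms are distinct, however, the whole model is recovered.

**Corollary 1.** *Under conditions 1–3, suppose that the $q$ groups have distinct mechanisms and $l>q/2$. Then all proportions, mechanisms, and noise laws are identifiable among models with at most $q$ groups, up to the order of the groups.*

Indeed, a competing model must have the same $q$ mechanisms, and hence one group for each. The noise law is then the law of $(I-B)X(1)$ given $\Theta$.

We prove part (b) in Section 4. Below we sketch part (a), whose complete proof is in the supplementary material.

*Proof Sketch.* With $B$ frozen at $M_k$, group $k$ generates a finite Gaussian mixture. Let $w_k$ be its vector of weights, indexed by Gaussians. Two models with the same data give relations $\sum_k c_kw_k^{\otimes l}=0$ with at most $2q\le4l-2$ terms. We show that such a short relation holds separately for each causal matrix. The support of $w_k$ is a grid whose axes encode $M_k$. Grids with different axes can overlap, but only in restricted ways: three collinear vectors $w_k$ have the same axes, and so do five of any six coplanar ones in general position. An induction on $l$ then excludes every short minimal relation that involves two causal matrices. $\square$

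## 4 Indistinguishable Populations with Opposite Causal Trends

The construction combines two familiar facts. A bivariate Gaussian fits both causal directions, and a divided difference annihilates polynomials of low degree.

*Proof of Theorem 1(b).* Take $m=2$; further variables can be added as isolated nodes with a fixed noise law. For $u>0$, let $\xi_1,\xi_2$ be independent with law
$$\eta_u=\frac{\mathcal N(0,1)+u\,\mathcal N(0,2)}{1+u}.$$
Let $P_u$ be the law of
$$x_1=\xi_1,\qquad x_2=\tfrac12x_1+\tfrac{\sqrt3}{2}\xi_2 ,$$
and let $\bar P_u$ be its mirror image, with $x_1$ and $x_2$ exchanged. Then
$$(1+u)^2P_u=\mathcal N(0,\Sigma_0)+uH+u^2\mathcal N(0,2\Sigma_0),\qquad \Sigma_0=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},$$
where the measure $H$ does not depend on $u$. The first and last terms equal their mirror images. Hence
$$\psi(u)=u^{-1}(1+u)^{2l}\big(P_u^{\otimes l}-\bar P_u^{\otimes l}\big)$$
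is a measure-valued polynomial of degree at most $2l-2$.

For $0<u_1<\dots<u_{2l}$, we therefore have $\sum_j\psi(u_j)/\prod_{i\ne j}(u_i-u_j)=0$. Define probabilities
$$\pi_j\propto\frac{(1+u_j)^{2l}}{u_j\prod_{i\ne j}|u_i-u_j|}.$$
The products $\prod_{i\ne j}(u_i-u_j)$ alternate in sign, so
$$\sum_{j\text{ odd}}\pi_jP_{u_j}^{\otimes l}+\sum_{j\text{ even}}\pi_j\bar P_{u_j}^{\otimes l}
=\sum_{j\text{ odd}}\pi_j\bar P_{u_j}^{\otimes l}+\sum_{j\text{ even}}\pi_jP_{u_j}^{\otimes l}.$$
Each side is the data law of a model with $2l\le q$ groups. Finally, $\pi_1\to1$ as $u_1\to0$ with the other $u_j$ fixed. $\square$

**Proposition 1.** *If condition 3 is relaxed to allow a component of zero variance, the conclusion of Theorem 1(b) holds for every $l\le q-1$.*

*Proof.* Let $P_u$ be the law of $x_1\sim\eta_1$ and $x_2=x_1+e$, where $e\sim(\delta_0+u\mathcal N(0,1))/(1+u)$. Then $P_0=\bar P_0$, so $u^{-1}(1+u)^l(P_u^{\otimes l}-\bar P_u^{\otimes l})$ is a polynomial of degree at most $l-1$. Repeat the argument above with $l+1$ nodes. $\square$

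## 5 Conclusions and Future Work

Under conditions 1–3, the causal relations of the SSCM require exactly $\lfloor q/2\rfloor+1$ samples per individual. For this target, the requirement in [2] can thus be lowered by a factor tending to four, and no further.

This is a worst-case statement about identifiability, and it gives no estimation rate. For $l\ge2$, our examples contain groups that share a mechanism and differ in noise, so we do not claim that Corollary 1 is sharp. We also do not treat time-lagged relations. Both are natural directions for future work.

# Supplementary Material

## S1 Grid Laws

We use one external result. A *circuit* is a minimal linearly dependent set.

**Lemma S1** (Lovitz and Petrov [9, Corollary 10], applied to a circuit). *Suppose that $N$ nonzero product tensors with $r\ge2$ factors form a circuit, and that their $j$-th factors span a space of dimension $d_j$. Then $N\ge2+\sum_{j=1}^r(d_j-1)$.*

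**Atoms and frames.** An *atom* is a nondegenerate Gaussian on $\mathbb R^m$, written as its mean and covariance $v=(z,\Sigma)$. An *axis* is a rank-one matrix $p$ with $p^2=p$. A *frame* is a set of $m$ axes with $pp'=0$ for $p\ne p'$. The axes of a frame sum to $I$, so any $m-1$ of them determine the frame.

An atom *splits along* $p$ if $p\Sigma=\Sigma p^{\mathsf T}$. Equivalently, $p$ is an orthogonal projection for the inner product given by $\Sigma^{-1}$. The atom's *$p$-coordinate* is $v_p=(pz,p\Sigma p^{\mathsf T})$. This is a Gaussian on a line, with a mean and a variance. It lies in
$$\Gamma_p=\{(ta,\,t'aa^{\mathsf T}):t,t'\in\mathbb R\},$$
where $a$ spans the range of $p$. An atom that splits along all axes of a frame $F$ equals $\sum_{p\in F}v_p$. We use two facts.

- **(F1)** Two axes with the same range along which some atom splits are equal, since both are the orthogonal projection onto that range.
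- **(F2)** Suppose that two atoms split along $F$, and that $p$ is the only axis of $F$ along which the first has larger variance than the second. Then $p$ belongs to every frame along which both atoms split.

To see (F2), note that $\Sigma\Sigma'^{-1}$ is a linear combination of the axes of any such frame, with the variance ratios as coefficients. Its only eigenvalue above 1 is simple and has spectral projection $p$.

**Factorization.** A finitely supported complex function $w$ on atoms *factorizes along* $p$ if the atoms in its support split along $p$ and $w(v)=f(v_p)g(v-v_p)$. It *factorizes along* $F$ if it does so along every $p\in F$, that is, if $w=\bigotimes_{p\in F}f_p$. On a fixed finite set of atoms, either property is the vanishing of a family of real quadratic forms: the squares $w(v)^2$ for non-splitting $v$, and the $2\times2$ minors. A set is a *product* along $p$ or $F$ if its indicator factorizes.

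A *grid law* is a probability vector $\bigotimes_{p\in F}f_p$ in which every $f_p$ has at least two support points. It *contains* the atoms in its support and *misses* the others. An axis $p\in F$ is a *scale axis* of the law if at least two variances occur in $f_p$.

**Lemma S2.** *Let a nonempty finite set $S$ be a product along a frame $F$ and along an axis $p$. If $v_p$ is not constant on $S$, then $p\in F$. Moreover, a grid law has a unique frame, and it factorizes along no axis outside that frame.*

*Proof.* As $S$ is a product along $p$, its convex hull has an edge with direction in $\Gamma_p$. As $S$ is a product along $F$, every edge has direction in some $\Gamma_{p'}$ with $p'\in F$. Thus $p$ has the same range as some $p'\in F$, and (F1) applies.

For the support of a grid law, $v_p$ cannot be constant. Otherwise, comparing atoms that differ in one coordinate shows that $p$ annihilates the range of every axis of $F$. $\square$

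A *rectangular grid* in an $r$-dimensional Euclidean space is a product, in orthogonal coordinates, of $r$ finite sets of size at least two. Its *corners* are the $2^r$ vertices of its convex hull.

- **(F3)** A rectangular grid that lies in an orthant and contains its apex is parallel to the orthant. Indeed, $r$ nonzero orthogonal vectors in $\mathbb R^r_{\ge0}$ have disjoint supports.
- **(F4)** A planar rectangular grid contained in its two diagonals has only four points. Any larger grid has a point in the interior of a side.

**Lemma S3** (Slices). *Let $w$ be a grid law with frame $F'$, all of whose atoms split along a frame $F\ne F'$. Fix values, taken by $w$, of the coordinates in $F\cap F'$. The corresponding atoms of $w$ have one covariance $\Sigma$. For the inner product $\Sigma^{-1}$, their means form a rectangular grid of dimension $|F\setminus F'|\ge2$, with no side parallel to an axis of $F$.*

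We call this grid a *slice* of $w$.

*Proof.* By (F2), every scale axis of $w$ lies in $F$, so the covariance is constant. The ranges of the axes in $F\setminus F'$ and in $F'\setminus F$ give two orthogonal decompositions of the same subspace. By (F1), they have no line in common. $\square$

## S2 Grid Laws on Lines and Planes

Three distinct probability vectors are *collinear* if they are linearly dependent.

**Lemma S4.** *Three collinear grid laws have the same frame $F$. Every nonzero complex vector in their span factorizes along $F$ and along no other frame.*

*Proof.* Number the laws so that $w_3=\alpha w_1+\beta w_2$ with $\alpha,\beta>0$. Their supports satisfy $S_3=S_1\cup S_2$. Let $F$ be the frame of $w_3$, and orient its axes. Take $v\in S_3$ with the largest mean in every coordinate, and assume by symmetry that $v\in S_2$. Then $w_2$ has frame $F$, since otherwise its slice through $v$ would contradict (F3).

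Suppose that $w_1$ has another frame. On $S_3$, the product function $w_2/w_3$ is at most $1/\beta$, with equality exactly on $S_3\setminus S_1$. So $S_3\setminus S_1$ is empty or a product set. A slice of $w_1$, of dimension $r\ge2$, therefore has the form
$$R=\prod_p I_p\ \setminus\ \prod_p I'_p,\qquad I_p'\subseteq I_p\subset\mathbb R,$$
in the coordinates of the $r$ axes of $F$ that $w_1$ lacks. By (F3), $R$ contains no corner of $\prod I_p$, so each $I_p'$ contains both extremes of $I_p$. Also $I'_p\ne I_p$, since no side of $R$ is parallel to $p$.

Thus $R$ meets each of the $r2^{r-1}$ edges of the box spanned by $\prod I_p$, and only in its interior. The extreme points of $R$ on such an edge are corners of $R$. Since $R$ has $2^r$ corners, $r=2$ and each $I_p\setminus I'_p$ is a single point. Then $R$ is a cross whose four ends are its corners, and it contains its center. This contradicts (F4).

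So all three laws have frame $F$. By Lemma S1, they agree in $m-1$ factors. Every nonzero vector in their span has these same factors, and Lemma S2 gives the last claim. $\square$

**Lemma S5.** *Let four grid laws with frame $F$, no three collinear, span a three-dimensional space $V$. Then $V$ contains at most one grid law whose frame is not $F$.*

*Proof.* Let $d_p$ be the dimension spanned by the four $p$-factors. Lemma S1 gives $\sum_p(d_p-1)\le2$. Let $w\in V$ be a grid law with frame $F'\ne F$. It factorizes along every $p$ with $d_p=1$, so those axes lie in $F'$. Since $|F\setminus F'|\ge2$, exactly two axes have $d_p=2$. Call their factor spaces $\mathcal F$ and $\mathcal G$.

Then $w=h\otimes W$, where $h$ is the common remaining factor and $W\in\mathcal F\otimes\mathcal G$. By Lemma S2, $W$ has rank two, so its sections span $\mathcal F$ and $\mathcal G$. By Lemma S3, its support is a tilted rectangular grid $R$ in the $(x,y)$-plane of these two axes.

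The top corner $(x_0,y_T)$ is the only point of $R$ at its height, so $\delta_{x_0}\in\mathcal F$. The left and right corners have abscissae $x_L<x_0<x_R$. Hence $\mathcal F$ is not spanned by two point masses, and $\delta_{x_0}$ is its only point mass. The bottom corner is therefore $(x_0,y_B)$. Likewise, the left and right corners have a common ordinate $y_0$, and $\delta_{y_0}$ is the only point mass in $\mathcal G$.

Choose $f\in\mathcal F$ and $g\in\mathcal G$ with $f(x_0)=g(y_0)=0$ and $f(x_L)=g(y_T)=1$. These points and functions depend only on $\mathcal F$ and $\mathcal G$. Write
$$W=\alpha\,\delta_{x_0}\otimes\delta_{y_0}+\beta\, f\otimes\delta_{y_0}+\gamma\,\delta_{x_0}\otimes g+\zeta\, f\otimes g .$$
We have $\zeta=W(x_L,y_T)=0$. So $R$ lies on its diagonals, and (F4) gives $\alpha=0$. The numbers $\beta$ and $\gamma$ are the positive masses of two corners. In a product law on a $2\times2$ grid, the two pairs of opposite corners have equal products of masses, so $\beta^2f(x_R)=\gamma^2g(y_B)$. This fixes $\beta/\gamma$, and total mass one fixes $W$. $\square$

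**Lemma S6.** *Let six grid laws, no three collinear, span a three-dimensional space $V$. Then at least five have the same frame.*

*Proof.* By Lemma S5, it suffices to find four. Let $S$ be the union of the supports. Any three laws span $V$, so each atom of $S$ is missed by at most two laws. In particular, any two atoms of $S$ lie in a common law.

**Case 1: some law $w_1$ has a scale axis $p$ that is not in all six frames.** Let $G$ be the set of laws whose frames contain $p$.

*Suppose $|G|\ge4$.* Four laws of $G$ form a circuit. Write them along $p$ as $f_k\otimes g_k$, with probability vectors as factors. The $f_k$ are not all equal, since otherwise all of $V$ would factorize along $p$. By Lemma S1, the $g_k$ span at most two dimensions. They do not take exactly two values, since the circuit relation would then split in two. Fix one of the factors $f_k$ and call it $f$. The grid laws $f\otimes g_k$ have the same frames as the original four, and they either coincide or include at least three distinct points on one line. By Lemma S4, the four frames agree.

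For the remaining subcases, call the set of atoms of $S$ with a given covariance a *layer*. Call a layer *rigid* if two laws miss all of it. The other four laws then contain all of it, so it is a product along each of their frames. By Lemma S2, every non-scale axis of one of these four laws belongs to all four frames.

Let $D^+>D^-$ be two variances of $w_1$ along $p$. Let $y$ range over the choices of variances of $w_1$ along its other axes, ordered coordinatewise. Write $S_y^\pm$ for the layer with variances $(D^\pm,y)$. By (F2), a law outside $G$ cannot meet both $S^+_y$ and $S^-_{y'}$ when $y\le y'$.

*Suppose $|G|=3$.* Fix $y$. Two of the three laws outside $G$ miss the same one of $S_y^+$ and $S_y^-$. That layer is rigid, so it is contained in both $w_1$ and the third outside law $w$. Hence the non-scale axes of $w$ are axes of $w_1$ other than $p$, and their ranges lie in $\ker p$.

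Now let $a$ span the range of a scale axis of $w$. Then $aa^{\mathsf T}$ is a multiple of a difference of two covariances in $S$. Every atom of $S$ lies in a law of $G$, and so splits along $p$. Thus $paa^{\mathsf T}=aa^{\mathsf T}p^{\mathsf T}$, which forces $pa=0$ or $pa=a$. The latter is excluded by (F1). So the ranges of all $m$ axes of $w$ lie in $\ker p$, which is impossible.

*Suppose $|G|\le2$.* At least two laws outside $G$ meet $S^-_{y_{\max}}$, and they miss every $S_y^+$. All layers $S_y^+$ are therefore rigid, and a third outside law $w$ contains them all. Its frame contains the non-scale axes of $w_1$. By (F2), applied to choices of $y$ differing in one place, it also contains the scale axes of $w_1$ other than $p$. The two frames share $m-1$ axes and are equal, contradicting $w\notin G$.

**Case 2: every scale axis belongs to all six frames.** Let $F_0$ be the set of common axes, let $P=I-\sum_{p\in F_0}p$, and let $\mathcal E$ be the range of $P$. The matrix $P\Sigma P^{\mathsf T}$ is constant on each support, and hence on $S$. Its inverse on $\mathcal E$ is an inner product in which the remaining axes of each frame are orthogonal.

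For each $p\in F_0$, label the values of $v_p$ by distinct real numbers. Mapping $v$ to $Pz$ and its labels embeds $S$ in the Euclidean space $\mathcal E\times\mathbb R^{F_0}$. Each law becomes a product law on an $m$-dimensional rectangular grid, and parallel grids have the same frame.

Let $C$ be the corner set of a grid of largest diameter. Since any two atoms share a grid, this is also the diameter of $S$. Each point of $C$ is an endpoint of a diameter, so it is extreme in $\operatorname{conv}S$. It is therefore a corner of every grid that contains it.

*A grid containing more than half of $C$ has corner set $C$.* It contains an antipodal pair of $C$, so the two diameters agree. It also contains both endpoints of an edge of $C$ in each direction $i$. That edge is a signed sum of the grid's side vectors over some index set $J_i$. The $J_i$ cover all indices, because these $m$ edges are linearly independent. Summing squared lengths and comparing diameters shows that the $J_i$ are disjoint, and hence singletons. The two boxes are parallel and share a diagonal, so they coincide.

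If the laws containing $C$ cover $S$, then $S\subseteq\operatorname{conv}C$. A point of $C$ lies in at least four grids, which are parallel by (F3), and we are done.

Otherwise, some atom $v_0\in S$ is missed by all laws containing $C$, so there are at most two of them. Every other law misses at least half of $C$. Counting shows that exactly two laws $w_1,w_2$ contain $C$, that each other law misses exactly half of $C$, and that each point of $C$ is missed by exactly two laws.

The six laws lie in an affine plane. Evaluation at an atom missed by two laws vanishes on those two and is positive on the rest. Those two are then adjacent vertices of the convex hull of the six. So the laws form a convex hexagon, which we number cyclically as $w_1,\dots,w_6$. It follows that one half $C^-$ of $C$ is missed by $w_3,w_4$, and the other half $C^+$ by $w_5,w_6$.

Evaluations at points of $C^-$ are proportional on $V$, so $w_1/w_2$ is constant on $C^-$. It is likewise constant on $C^+$. The two constants differ. Otherwise, for $v^\pm\in C^\pm$ and some $c>0$, the form $w\mapsto w(v^+)-c\,w(v^-)$ would vanish at $w_1,w_2$, and so be a multiple of $w(v_0)$. But it is positive at $w_3$ and negative at $w_5$.

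A positive product function on $C$ with exactly two values depends on only one coordinate. Thus $C^+$ and $C^-$ are opposite facets. Place $C^+$ on top, and let $o^\pm$ be their centers and $\rho$ their common circumradius.

A grid containing $C^+$ has these points as corners, so its center lies on the vertical line through $o^+$. If the center is not $o^+$, then $C^+$ and its reflection through the center give all $2^m$ corners, and the grid is parallel to $C$. So such a grid is either parallel to $C$, or has center $o^+$ and circumradius $\rho$. The same holds for $C^-$ and $o^-$.

Suppose that the grid of $w_3$ is not parallel to $C$. It then has a corner $t$ strictly above $C^+$, with $|t-o^+|=\rho$. Since $w_1$ and $w_2$ miss $t$, the law $w_5$ contains it. The grid of $w_5$ cannot have center $o^-$ and circumradius $\rho$, because $|t-o^-|>\rho$. It cannot be parallel to $C$ either, because it contains $C^-\cup\{t\}$ and would have larger diameter than $C$. This is a contradiction.

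The same argument applies to $w_4$. Hence $w_1,\dots,w_4$ have the same frame. $\square$

## S3 Short Relations among Grid Laws

The next proof removes points by hyperplanes and quadrics, a standard technique for Cayley–Bacharach sets (see, e.g., [10]).

**Proposition S1.** *Let $w_1,\dots,w_N$ be distinct grid laws with frames $F_1,\dots,F_N$, where $N\le4l-2$. If $\sum_kc_kw_k^{\otimes l}=0$, then for every frame $F$,*
$$T_F:=\sum_{k:F_k=F}c_kw_k^{\otimes l}=0 .$$

*Proof.* We use induction on $l$. For $l=1$, there are at most two laws, and they are linearly independent.

Let $l\ge2$. Every relation is a linear combination of circuit relations, so it suffices to show that a circuit has only one frame. Suppose instead that the $w_k^{\otimes l}$ form a circuit with at least two frames, and that all $c_k\ne0$. By minimality, $T_F\ne0$ for each frame that occurs. Let $V$ be the span of the $w_k$, and let $d=\dim V$.

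Call a set of laws *$j$-dependent* if their $j$-th tensor powers are linearly dependent. For $j=0$, this means that it has at least two elements. For $j\ge1$, it implies linear dependence, by marginalization. Contracting the relation with a form $\varphi$ of degree $i$ gives $\sum_kc_k\varphi(w_k)w_k^{\otimes(l-i)}=0$. We record four facts.

- **(i)** For $j\ge2$, a minimal $j$-dependent set spanning $d'$ dimensions has at least $j(d'-1)+2$ elements. This is Lemma S1.
- **(ii)** For any frame $F$, the laws with other frames are $(l-2)$-dependent. So are the laws whose frames lack a given axis, if there are any. To see this, contract with one of the quadratic forms defining factorization, chosen to be nonzero at one such law.
- **(iii)** The laws outside a proper subspace of $V$ are $(l-1)$-dependent. Contract with a nonzero linear form vanishing on the subspace.
- **(iv)** If a linear form $\lambda$ vanishes on at least four laws, its contraction with each $T_F$ is zero. This is the induction hypothesis, since at most $4(l-1)-2$ terms remain.

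By Lemma S4, $d\ge3$.

**The case $d=3$.** Suppose that no three laws are collinear. By (i), $N\ge6$. Lemmas S6 and S5 then show that all laws but at most one have the same frame. This contradicts (ii).

So some two-dimensional subspace $L$ contains three laws, with a common frame $F$. Any two such subspaces of $V$ intersect nontrivially. By Lemma S4, every collinear triple therefore has frame $F$.

If four laws had frames other than $F$, adding two laws with frame $F$ would contradict Lemma S6. So at most three laws have other frames, and they are linearly independent. By (ii), $l=2$, and so $N\le6$. At most three laws lie outside $L$, and by (iii) they form a collinear triple. Then every law has frame $F$, a contradiction.

**The case $d\ge4$.** By (i), $3l+2\le N\le4l-2$, so $l\ge4$.

*Step 1: no two-dimensional subspace $L$ contains four laws.* Suppose that one does, and let $F'$ be an occurring frame other than theirs. By (iv), the symmetric tensor $T_{F'}$ lies in $L^{\otimes l}$. So, for a form $\Phi$ of degree $l$, the pairing
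$$\langle T_{F'},\Phi\rangle=\sum_{k:F_k=F'}c_k\Phi(w_k)$$
depends only on the restriction of $\Phi$ to $L$.

By Lemma S4, the quadratic forms defining factorization along $F'$ have no common nontrivial complex zero on $L$. Hence two linear combinations $\varphi_1,\varphi_2$ of them restrict to coprime binary quadratics. The map $(\lambda_1,\lambda_2)\mapsto\lambda_1\varphi_1+\lambda_2\varphi_2$, from pairs of linear forms on $L$ to cubics on $L$, is injective between four-dimensional spaces. Thus $\varphi_1,\varphi_2$ generate all forms of degree at least three on $L$. They vanish at every law with frame $F'$, so $T_{F'}=0$, a contradiction.

By Step 1 and (i), every $j$-dependent subset with $j\ge2$ has at least $2j+2$ elements.

*Step 2: no hyperplane of $V$ contains four laws.* Suppose that one does, and let $F$ be the frame of a law outside it. By (iv), the laws with frame $F$ include a minimal $(l-1)$-dependent set $J$, and $|J|\ge2l$. By (ii), at least $2l-2$ laws have other frames. Hence $|J|=2l<3(l-1)+2$, and by (i), $J$ spans at most three dimensions. By (iii), at least $2l$ laws lie outside that span. This gives $N\ge4l$, a contradiction.

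*Step 3.* It follows that $d=4$, that any four laws are linearly independent, and that each atom in the union $S$ of the supports is missed by at most three laws. A minimal $(l-2)$-dependent set then spans $V$, so it has at least $3(l-2)+2\ge8$ elements. By (ii), an axis that is absent from the frames of at most six laws belongs to all the frames.

Take an edge of $\operatorname{conv}S$, in the space of pairs $(z,\Sigma)$. All but at most six of the $N\ge14$ laws contain both of its endpoints. For each of these laws, it is an edge of the convex hull of the support, so its direction lies in $\Gamma_p$ for an axis $p$ of that law. By (F1), this is the same $p$ for all of them. Hence $p$ belongs to the set $F_0$ of axes common to all frames.

The edge graph of a polytope is connected, so $S$ lies in a translate of $\sum_{p\in F_0}\Gamma_p$. For any $p'\in F_1\setminus F_0$, the coordinate $v_{p'}$ is then constant on the support of $w_1$. This contradicts the definition of a grid law. $\square$

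## S4 Proof of Theorem 1(a)

For group $k$, put $A_k=(I-M_k)^{-1}$. Choose one Gaussian component $\mathcal N(\nu_i,D_i)$ of each noise term, independently and according to its weight. Let $w_k$ be the law of the atom
$$\big(A_k\nu,\ A_k\operatorname{diag}(D)A_k^{\mathsf T}\big).$$
This is a grid law with frame $\{A_k\mathbf e_i\mathbf e_i^{\mathsf T}A_k^{-1}\}_{i=1}^m$, where the $\mathbf e_i$ are the unit vectors.

The frame determines the rows of $I-M_k$ up to order and scale, and hence determines $M_k$, as in [1]. Indeed, acyclicity leaves only one row order with a nonzero diagonal, and the unit diagonal fixes the scales.

To record the variation within the group, define
$$s_{k,i}(x)=\sum_j\sigma_{k,ij}^2x_j^2,\qquad \Omega_k(x)=A_k\operatorname{diag}\big(s_{k,i}(x)\big)A_k^{\mathsf T}.$$
Knowing $(M_k,\Omega_k)$ is equivalent to knowing the mechanism. When all $\sigma_k=0$, the next lemma follows from the identifiability of finite Gaussian mixtures [11].

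**Lemma S7.** *For every $\Omega$, the law of $\mathbf X$ determines $\sum_{k:\Omega_k=\Omega}\pi_kw_k^{\otimes l}$.*

*Proof.* Condition on the group, whose index we omit, and on the noise components $(\nu_{it},D_{it})$ of all $l$ samples. These components define atoms $v_1,\dots,v_l$. Let $\mathbf x_i\in\mathbb R^l$ collect the samples of variable $i$. Since $\det(I-B)=1$ and the rows of $B$ are independent Gaussians, the conditional density of $\mathbf X$ is
$$\prod_i\mathcal N\Big(\mathbf x_i;\ \sum_j\mu_{ij}\mathbf x_j+\nu_{i\cdot},\ \operatorname{diag}(D_{i\cdot})+\sum_j\sigma_{ij}^2\mathbf x_j\mathbf x_j^{\mathsf T}\Big)=\Delta^{-1/2}e^{-\mathcal R/2}.$$
Here $\Delta$ is a positive polynomial, and $\mathcal R$ is the rational function obtained by adding the quadratic forms in the exponents. Let $[\mathcal R]$ be its class modulo additive constants.

*The law of $\mathbf X$ determines the law of $[\mathcal R]$.* We use the classical fact that exponentials from different classes are linearly independent over algebraic functions. To check it, restrict to a generic line, take a shortest nontrivial relation, and divide by its first term. Differentiating gives a shorter relation, which must be trivial. Then the exponential of a nonconstant rational function is algebraic. This is impossible, since it has an essential singularity on the Riemann sphere.

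So if two models have the same density, their terms in each class have the same sum. Integrating shows that each class has the same probability in both models.

*The class $[\mathcal R]$ determines $(\Omega,v_1,\dots,v_l)$.* Set the $t$-th sample equal to $x$ and all other samples to zero. Let $r_i^{\mathsf T}$ be the $i$-th row of $I-M$. Up to a constant, $\mathcal R$ becomes
$$\sum_i\frac{(r_i^{\mathsf T}x-\nu_{it})^2}{D_{it}+s_i(x)}=\sum_h\frac{Q_h(x)}{1+h(x)},\qquad Q_h(x)=\sum_{i:\,s_i/D_{it}=h}\frac{(r_i^{\mathsf T}x-\nu_{it})^2}{D_{it}},$$
where $h$ ranges over positive semidefinite quadratic forms.

Suppose that another family $Q'_h$ of this form gives the same function up to a constant. For $h\ne0$, the polynomials $1+h$ have no real zeros, so they are irreducible over $\mathbb R$. They are also pairwise non-proportional. Clearing denominators and comparing degrees gives $Q_h-Q'_h=c_h(1+h)$ with $c_h$ constant, first for $h\ne0$ and then for $h=0$. Both $Q_h$ and $Q_h'$ are nonnegative, and each has a real zero. Hence $c_h=0$.

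Thus every $Q_h$ is determined. Their sum is $(x-z)^{\mathsf T}\Sigma^{-1}(x-z)$, which gives $v_t=(z,\Sigma)$. Since $\Sigma r_i=D_{it}A\mathbf e_i$, we also recover
$$\Omega(x)=\Sigma\Big(\tfrac12\sum_hh(x)\nabla^2Q_h\Big)\Sigma .$$
So the law of $\mathbf X$ determines the law of $(\Omega,v_1,\dots,v_l)$, which is the claim. $\square$

*Proof of Theorem 1(a).* Take two models with at most $q\le2l-1$ groups each and the same law of $\mathbf X$. Fix $\Omega$, subtract the two sums in Lemma S7, and merge equal grid laws. This gives a relation among at most $2q\le4l-2$ distinct grid laws. By Proposition S1, it holds separately for each frame. Hence, for every mechanism $\theta=(M,\sigma)$, the two models have the same
$$\sum_{k:(M_k,\sigma_k)=\theta}\pi_kw_k^{\otimes l}.$$

The total mass of this tensor is $P(\Theta=\theta)$. When that mass is positive, normalizing and mapping the atoms by $I-M$ gives the joint law of $E(1),\dots,E(l)$ given $\Theta=\theta$. Under the same condition, $B$ is independent of the noise and has the law specified by $\theta$. Since $X(t)=(I-B)^{-1}E(t)$, the two models have the same joint law of $(\Theta,B,\mathbf X)$. $\square$
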